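# The Round Complexity of Best Arm Identification with Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wagenmaker and Jamieson (2022) showed how to find the best of $d$ drugs while administering only safe doses. Their sample bound for linear responses contains the unusual term $2^{4\sqrt{\log_2 R}}$, where $R$ is the ratio of the largest safe dose to the starting dose. We show that a term of this shape is forced on every algorithm whose rounds quadruple in size, as theirs do. At confidence $1-\delta$, the optimal replacement for the constant $4$ is exactly $\sqrt{8(1-\delta)}$, and approaching it requires playing doses that the data have not certified. This follows from an exact trade-off between rounds and samples when $R$ is unknown. We also give nearly matching bounds for every linear instance and every number of rounds. For increasing polynomial responses of degree $p$, we show that a budget of $N$ samples requires about $16p^2\ln R/\ln^2N$ rounds, with a constant that is sharp as $\delta\to0$.

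## 1 INTRODUCTION

A dose-escalation trial treats its patients in cohorts. The doses for a cohort are fixed in advance, and the next cohort waits for the outcomes. The trial therefore spends two resources, patients and rounds. A larger cohort measures toxicity more precisely and justifies a larger increase in dose, so one resource can be exchanged for the other. We determine the rate of exchange.

We work in the model of Wang, Wagenmaker and Jamieson (2022), henceforth WWJ. Their algorithm for linear responses takes order $4^\ell$ samples in round $\ell$. Its guarantee has two main parts. One is a sum of inverse squared gaps, which they show is necessary. The other is an escalation cost of order $\xi_4(R)$, where
$$\xi_c(x):=2^{c\sqrt{\log_2\max\{x,2\}}}.$$
Their lower bound allows the learner to play every safe dose from the start, so it says nothing about this cost.

We first show that escalating in $K$ rounds costs roughly $K(R^{2/K}-1)$ samples, even for an algorithm tuned to the instance. We then consider algorithms that must work at every scale $R=2^u$. If such an algorithm uses at most $2^{s(u)}$ samples, the least possible number of rounds is asymptotically
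$$(1-\delta)\int_0^u\frac{2\,dv}{s(v)}.$$
The constant $\sqrt{8(1-\delta)}$ is a special case. The factor $1-\delta$ comes from skipping a random fraction of the dose range, and we prove that the usual rule of playing only certified doses cannot attain this constant.

Finally we consider increasing polynomials, which lie between the linear and monotonic models of WWJ. Here quadrupling schedules need $\exp(\Omega(p^{2/3}))$ samples at degree $p$, although polynomially many samples suffice with more rounds.

## 2 RELATED WORK

**Safe Best-Arm Identification.** WWJ is the closest work, and our Algorithm 1 is their elimination scheme with a free schedule. Shang et al. (2023) treat linear bandits in which every pull must be safe, using a forced exploration phase. Camilleri et al. (2022) require safety of the recommended arm. Restricting play to a certified safe set is the standard approach to safe exploration (Sui et al., 2015; Amani et al., 2019; Losalka and Scarlett, 2023). Li et al. (2023) give a batched Bayesian ramp-up procedure under a cumulative risk budget. We know of no earlier trade-off between rounds and samples in the model of WWJ.

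**Bandits with Few Rounds.** Limited adaptivity has been studied for regret (Perchet et al., 2016; Gao et al., 2019) and for identification (Agarwal et al., 2017; Tao et al., 2019). Without safety constraints, a constant expected number of rounds gives asymptotic optimality as $\delta\to0$ (Jin et al., 2024). Tuynman and Degenne (2025) show that a roughly logarithmic number of rounds is the price of not knowing the difficulty of the instance. With safety constraints, near-optimal sampling can require a number of rounds almost *linear* in the sample size, even when the difficulty is known.

**Techniques.** Our change of measure is a second-moment version of a standard argument (Mannor and Tsitsiklis, 2004; Kaufmann et al., 2016). Randomly shifted grids are a familiar tool in online search (Kao et al., 1996). Extrapolation from Chebyshev points, and the resulting Chebyshev growth of the error, go back at least to Hoel and Levine (1964).

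## 3 PRELIMINARIES

**Notation.** There are $d\ge2$ arms. The threshold $\gamma>0$, the noise level $\sigma>0$ and safe starting doses $a_{0,i}>0$ are known. Pulling arm $i$ at dose $a$ returns an efficacy $y$ and a toxicity $z$, with means $f_i(a)$ and $g_i(a)$ and independent $\mathcal N(0,\sigma^2)$ errors. Our upper bounds need only sub-Gaussian errors.

A pull is safe if $g_i(a)\le\gamma$. Write $x_i=g_i^{-1}(\gamma)$ and $v_i=f_i(x_i)$. The best arm $i^*=\arg\max_iv_i$ is assumed unique, $j$ denotes a second-best arm, and $\Delta_i=v_{i^*}-v_i$.

**Problem Setting: Linear.** An instance is $\nu=(\theta,\mu)$ with positive entries, where $f_i(a)=a\theta_i$ and $g_i(a)=a\mu_i$. Doses lie in $[a_{0,i},\infty)$, as in the lower bound of WWJ. Define
$$R_i=\frac{x_i}{a_{0,i}},\qquad \omega_i=\frac{\Delta_i}{\gamma+v_{i^*}}\ \ (i\ne i^*),\qquad \omega_{i^*}=\frac{\Delta_j}{\gamma+v_j},\qquad Q_i=\max\Big\{1,\frac{R_i}{\omega_i}\Big\}.$$
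For $u\ge0$ let $\nu_u=(2^{-u}\theta,2^{-u}\mu)$. This multiplies every $R_i$ by $2^u$ and leaves the gaps unchanged.

**Problem Setting: Polynomial.** Now $f_i$ and $g_i$ are polynomials of degree at most $p$ that vanish at $0$ and are strictly increasing on $[0,\infty)$. Doses lie in $[0,\infty)$.

**Algorithm Classes.** An algorithm may be randomized. In each round it announces a nonempty finite list of pulls and then sees their outcomes. A run is *successful* if it makes only safe pulls, stops, and returns $i^*$.

**Definition 1.** An algorithm is *$\delta$-valid* if on every instance its run is successful with probability at least $1-\delta$. It is *$(K,N)$-efficient on $\nu$* if, with probability at least $1-\delta$, its run on $\nu$ is successful and uses at most $K$ rounds and $N$ samples.

This joint form of guarantee is the one in Theorem 2 of WWJ.

**Definition 2.** An algorithm is *geometric* if, for some $c_0>0$, round $\ell$ always contains at least $c_04^\ell$ pulls. It is *cautious* if, for some $C$, every dose on arm $i$ is at most $C\max\{a_{0,i},\sqrt V\}$, where $V$ is the sum of squared doses on arm $i$ in earlier rounds.

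The linear algorithm of WWJ is geometric. The standard error of the least-squares estimate $\hat\mu_i$ is $\sigma/\sqrt V$. Hence an algorithm is cautious if it exceeds $a_{0,i}$ only at doses satisfying $a(\max\{\hat\mu_i,0\}+b\sigma/\sqrt V)\le\gamma$, for some fixed $b>0$.

**Definition 3.** A *budget* is a continuous nondecreasing $s:[0,\infty)\to[1,\infty)$ such that $s(u)/u$ is nonincreasing, $s(u)/u\to0$ and $s(u)/\ln u\to\infty$. An algorithm has *profile* $(K,s)$ if, for every linear instance $\nu$, it is $(K(u),2^{s(u)})$-efficient on $\nu_u$ for all large $u$. We write
$$\Lambda(u)=\int_0^u\frac{2\,dv}{s(v)}.$$
Note that $\Lambda(u)\ge 2u/s(u)\to\infty$.

## 4 LOWER BOUNDS

For a linear instance and $K>0$, define
$$H_K(\nu)=\sum_{i=1}^d\Big[\omega_i^{-2}+K\big(Q_i^{2/K}-1\big)\Big].$$

**Theorem 1.** *Let $\delta\le0.01$ and $\kappa=1-\delta-2\delta^{1/3}$, and let $K$ be a positive integer. If a $\delta$-valid algorithm is $(K,N)$-efficient on $\nu$, then*
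$$N\ge\frac{\sigma^2\ln(1/\delta)}{48\gamma^2}\,H_{K/\kappa}(\nu).$$

The terms $\omega_i^{-2}$ recover the gap dependence in the lower bound of WWJ. The other terms are the cost of escalation. On $\nu_u$ this cost has order $u$ when rounds are unlimited, while any sample bound polynomial in $u$ requires $\Omega(u/\ln u)$ rounds.

Theorem 1 allows the algorithm to be designed for $\nu$. When the scale is unknown, the early rounds must be small in case the boundary is near. This gives a stronger bound.

**Theorem 2.** *Let $\delta<1/2$, and suppose an algorithm has profile $(K,s)$ with $K$ nondecreasing.*

*(a) We have $\liminf_{u\to\infty}K(u)/\Lambda(u)\ge1-\delta$.*

*(b) If the algorithm is cautious and $s(u)=\max\{1,c\sqrt u\}$, this limit inferior is at least $1-\frac{\delta}{2(1-\delta)}$, which exceeds $1-\delta$.*

## 5 LINEAR RESPONSE

Our first algorithm always plays the largest dose it has certified. A tolerance of $\infty$ means that the arm sits out that round, and empty rounds are omitted.

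> **Algorithm 1 (Climb).** Input: $\delta$, safe doses $a_i$ (by default $a_{0,i}$), and tolerances $\varepsilon_{i,\ell}\in(0,\infty]$ that tend to $0$ as $\ell\to\infty$. All arms start active. For $\ell=1,2,\dots$:
>
> 1. For each active arm put $e=\gamma\varepsilon_{i,\ell}/2$. Pull it $\lceil2\sigma^2e^{-2}\ln(8d\ell^2/\delta)\rceil$ times at $a_i$, obtaining means $\bar y,\bar z$. Abort if $\bar z+e\le0$.
> 2. Put $\mathrm{lo}_i=\max\{\bar y-e,0\}/(\bar z+e)$ and $\mathrm{hi}_i=(\bar y+e)/(\bar z-e)$, with $\mathrm{hi}_i=\infty$ if $\bar z\le e$.
> 3. Replace $a_i$ by $\max\{a_i,\gamma a_i/(\bar z+e)\}$.
> 4. Among the arms just pulled, drop those with $\mathrm{hi}_i<\max_k\mathrm{lo}_k$. If one active arm remains, return it.

Our second algorithm raises all doses together, and at each step goes slightly beyond what it has certified. It places the skipped intervals at random, so that any fixed boundary is unlikely to lie in one. It stops skipping as soon as any toxicity is detected.

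> **Algorithm 2 (Leap).** Input: $\delta$, a budget $s$, $q\in(0,\delta)$ and $\alpha\in(0,1)$. Put $\delta'=(\delta-q)/2$ and $W=\Lambda/\alpha$. Draw $U$ uniformly from $[0,1)$, and define levels by
> $$h_0=0,\qquad W(h_k)=\frac{k-U}{1-q}\ \ (k\ge1),\qquad W(\bar h_k)=W(h_k)+1.$$
> For $k=0,1,\dots$:
>
> 1. Put $\varepsilon_k=2^{h_k-\bar h_k}$ and $e_k=\gamma\varepsilon_k/4$. Pull every arm $\lceil2\sigma^2e_k^{-2}\ln(4d(k+1)^2/\delta')\rceil$ times at dose $2^{h_k}a_{0,i}$.
> 2. If some arm has empirical toxicity above $3e_k$, leave the loop.
>
> Finish by running Climb from the current doses, with confidence parameter $\delta'$ and tolerances $\varepsilon_k2^{-\ell}$.

### 5.1 Sample Complexity

**Theorem 3.** *Climb is $\delta$-valid for every choice of tolerances.*

*(a) For every $\nu$ and integer $K\ge1$, some choice makes it $(K,N)$-efficient on $\nu$ with*
$$N=O\Big(\Big(1+\frac{\sigma^2}{\gamma^2}\ln\frac{dK}\delta\Big)H_K(\nu)\Big).$$

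*(b) With $\varepsilon_{i,\ell}=2^{-\ell}$, with probability at least $1-\delta$ the run is successful and each $i\ne i^*$ is dropped by a round $\ell_i$ satisfying*
$$4^{\ell_i}=O\big(\omega_i^{-2}+\xi_{\sqrt8}(\max\{R_i,R_{i^*}\})\big).$$

For $\gamma\le\sigma$, part (a) matches Theorem 1 up to constants, the argument of the logarithm, and the factor $1/\kappa$ in the number of rounds. The next result shows that Theorem 2(a) is exact.

**Theorem 4.** *For every budget $s$ and every $\lambda>1-\delta$, there are $q$ and $\alpha$ for which Leap is $\delta$-valid and has profile $(\lambda\Lambda,s)$.*

**Corollary 1.** *Let $\delta<1/2$. Call $c$ achievable if some geometric $\delta$-valid algorithm is, for every $\nu$, $(\infty,\xi_c(2^u))$-efficient on $\nu_u$ for all large $u$. The infimum of the achievable constants is*
$$\sqrt{8(1-\delta)}.$$
*For cautious algorithms the infimum is at least $\sqrt{8-4\delta/(1-\delta)}$, which is strictly larger.*

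Thus, among geometric algorithms, caution costs a factor $2^{\Omega(\sqrt{\log R})}$ at every fixed $\delta<1/2$. Knowledge of the scale also matters: Theorem 3(a) with $K=\lceil\sqrt u\rceil$ would give the constant $2$.

### 5.2 Proof Sketch

Suppose the squared doses played so far sum to much less than $b^2$. Then the data cannot exclude a safety boundary at $b$, so the learner can play above $b$ only with probability about $\delta$. A round of $n$ pulls at doses below $b$ can change this only for $b$ in a window of about $\frac12\log_2n$ doublings.

Near dose $2^u$ the budget restricts this window to $s(u)/2$ doublings. Each round therefore accounts for at most about one unit of the measure $d\Lambda$. On average, all but a fraction $\delta$ of that measure must be accounted for. Leap makes both statements tight. Appendices A and B give the proofs.

## 6 POLYNOMIAL RESPONSE

Each suboptimal arm must be escalated to near its boundary, while the best arm need only overtake the runner-up. Accordingly, put $\bar x_i=x_i$ for $i\ne i^*$, $\bar x_{i^*}=f_{i^*}^{-1}(v_j)$, and
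$$R=\max_i\bar x_i/a_{0,i}.$$
For $\eta>0$ let $E_\eta=T_p(2e^\eta-1)$, where $T_p$ is the Chebyshev polynomial of the first kind.

### 6.1 Algorithm Description

> **Algorithm 3 (Extrapolate).** Input: $\delta$, a step $\eta>0$ and an accuracy $\zeta\in(0,\gamma/2)$. Start each arm at $a_{0,i}$. In round $\ell$, put $\zeta_\ell=\zeta/\ell$ and do the following for each active arm $i$, with current dose $a$.
>
> 1. Pull each of the doses $a(1+\cos(k\pi/p))/2$, $0\le k\le p$, exactly $\lceil2\sigma^2E_\eta^2\zeta_\ell^{-2}\ln(8d(p+1)\ell^2/\delta)\rceil$ times. Interpolate the means by polynomials $\hat f,\hat g$ of degree at most $p$.
> 2. Let $a^+$ be the largest point of $[a,e^\eta a]$ with $\hat g+\zeta_\ell\le\gamma$, or $a$ if there is none. Make $a^+$ the current dose and put $\mathrm{lo}_i=\hat f(a^+)-\zeta_\ell$.
> 3. Let $b$ be the smallest point of $[a,e^\eta a]$ with $\hat g-\zeta_\ell\ge\gamma$. Put $\mathrm{hi}_i=\hat f(b)+\zeta_\ell$, or $\infty$ if there is no such point.
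>
> Drop arms and stop as in Climb.

### 6.2 Sample Complexity

Write $x_i^\pm=g_i^{-1}(\gamma\pm2\zeta)$. Call $\zeta$ *adequate* if, for all $i\ne i^*$,
$$x_i^+\le e^\eta x_i^-\qquad\text{and}\qquad f_i(x_i^+)+4\zeta<f_{i^*}\big(\min\{x_{i^*}^-,e^\eta\bar x_{i^*}\}\big).$$
By continuity, every sufficiently small $\zeta$ is adequate.

**Theorem 5.** *(a) Suppose an algorithm is $\delta$-valid at degree $p$ and $(K,N)$-efficient on an instance. With $B=\max\{\gamma,\max_i\Delta_i\}$, for every $\eta>0$,*
$$(1-4\delta)\ln R\le K\eta+\frac{40p^4B^2N}{\delta^2\sigma^2E_\eta^2}.$$

*(b) Extrapolate is $\delta$-valid. If $\zeta$ is adequate, it is $(K,N)$-efficient with $K=\lceil\eta^{-1}\ln R\rceil+1$ and*
$$N=O\Big(dpK\Big(1+K^2\sigma^2E_\eta^2\zeta^{-2}\ln\frac{dpK}{\delta}\Big)\Big).$$

**Corollary 2.** *Fix $\delta<1/4$ and a polynomial instance with $R>1$. Let the degree bound $p$ tend to infinity, with $\ln p=o(\ln N)$ and $\ln N=o(p)$. The least $K$ for which a $\delta$-valid algorithm is $(K,N)$-efficient on this instance satisfies*
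$$(1-4\delta-o(1))\frac{16p^2\ln R}{\ln^2N}\le K\le(1+o(1))\frac{16p^2\ln R}{\ln^2N}.$$
*Geometric algorithms with $c_0$ fixed need $\exp(\Omega(p^{2/3}))$ samples, whereas $p^{O(1)}$ samples suffice in $O(p^2)$ rounds.*

The fixed instance may itself be linear. The cost comes from having to be safe against curves of degree $p$. Unlike in Corollary 1, we have not determined the exact dependence on $\delta$.

## A Linear Response Proofs

Put $\pi_i=\mu_i/(\mu_i+\theta_i)=\gamma/(\gamma+v_i)$. The best arm minimizes $\pi_i$, and
$$\omega_i=1-\pi_{i^*}/\pi_i\in(0,1)\quad(i\ne i^*),\qquad\omega_{i^*}=\pi_j/\pi_{i^*}-1.\tag{1}$$

### A.1 Correctness of Climb

Let $r_{i,\ell}$ be $x_i$ divided by the dose of arm $i$ at the start of round $\ell$, and let $w_{i,\ell}=\varepsilon_{i,\ell}r_{i,\ell}$.

**Lemma 1.** *With probability at least $1-\delta$, Climb is successful and the following hold.*

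1. *$r_{i,\ell+1}\le\min\{r_{i,\ell},\,1+\varepsilon_{i,\ell}r_{i,\ell}\}$.*
2. *An active arm $i\ne i^*$ is dropped in any round with $w_{i,\ell}<\omega_i/2$ and $w_{i^*,\ell}<\max\{\omega_i,\omega_{i^*}\}/2$.*

*Proof.* Each empirical mean in round $\ell$ errs by more than $e$ with probability at most $\delta/(4d\ell^2)$. By a union bound, none does with probability at least $1-\delta$. Work on this event.

At dose $a$ we have $a\mu_i\le\bar z+e\le a\mu_i+2e$. The left inequality shows that there is no abort and that the new dose is safe. Since $2e/(a\mu_i)=w_{i,\ell}$, the right one gives claim 1. Also $\mathrm{lo}_i\le\theta_i/\mu_i\le\mathrm{hi}_i$, so $i^*$ is never dropped.

Omitting $\ell$, we have $\mathrm{lo}_i\ge(\theta_i/\mu_i-w_i)/(1+w_i)$. If $w_i<1$, we also have $\mathrm{hi}_i\le(\theta_i/\mu_i+w_i)/(1-w_i)$. Equivalently,
$$1+\mathrm{lo}_i\ge\frac1{\pi_i(1+w_i)},\qquad1+\mathrm{hi}_i\le\frac1{\pi_i(1-w_i)}.$$
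So $i$ is dropped when $\pi_iw_i+\pi_{i^*}w_{i^*}<\pi_i-\pi_{i^*}$. Under the hypotheses of claim 2, (1) shows that each term on the left is less than half of the right side.

Finally, $w_{i,\ell}\le\varepsilon_{i,\ell}r_{i,1}\to0$, so the run stops. ∎

### A.2 Sample Complexity of Climb

*Proof of Theorem 3.* Validity is Lemma 1.

(a) Put $K_i=\min\{K,\max\{1,\lceil\log_2Q_i\rceil\}\}$ and $b_i=\min\{1/2,Q_i^{-1/K_i}\}$. Arm $i$ sits out the first $K-K_i$ rounds. It then uses tolerance $b_i$ for $K_i-1$ rounds, tolerance $\min\{b_i/5,\omega_i/9\}$ in round $K$, and $2^{-\ell}$ afterwards.

Lemma 1 gives $r_{i,K}\le2+b_i^{K_i-1}R_i$. Since $b_i^{K_i}R_i\le\omega_i$, we get
$$w_{i,K}\le2\omega_i/9+\omega_i/5<\omega_i/2.$$
The run therefore stops by round $K$.

Up to that round, $\sum_\ell\varepsilon_{i,\ell}^{-2}\le25K_ib_i^{-2}+81\omega_i^{-2}$, and rounding adds at most $K_i$ pulls. If $K\le\log_2Q_i$, then $K_ib_i^{-2}=KQ_i^{2/K}\le\frac43K(Q_i^{2/K}-1)$. Otherwise $K_ib_i^{-2}\le4(1+\log_2Q_i)$. The bound follows because $K(Q_i^{2/K}-1)\ge2\ln Q_i$ and $H_K\ge d-1$.

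(b) Lemma 1 gives $r_{i,\ell}\le2+2^{-\ell(\ell-1)/2}R_i$. Hence $w_{i,\ell}$ and $w_{i^*,\ell}$ are at most $3\cdot2^{-\ell}$ once $\ell\ge1+\sqrt{2\log_2\max\{R_i,R_{i^*}\}}$. Arm $i$ is dropped as soon as also $2^\ell>6/\omega_i$. ∎

### A.3 Analysis of Leap

*Proof of Theorem 4.* Choose $q<\delta$ and $\alpha<1$ with $(1-q)/\alpha<\lambda$.

**Validity.** Let $h=\min_i\log_2R_i$. Stage $k$ is safe exactly when $h_k\le h$, and its largest mean toxicity is
$$\gamma2^{h_k-h}=4e_k2^{\bar h_k-h}.$$
With probability at least $1-\delta'$, every empirical toxicity in every stage $k$ is within $e_k$ of its mean. On this event, continuing past stage $k$ implies $\bar h_k\le h$, and leaving at stage $k$ implies $h<\bar h_k+1$.

An unsafe stage therefore requires $\bar h_k\le h<h_{k+1}$ for some $k\ge0$. Applying $W$, this gives
$$k+1-q\le(1-q)W(h)+U<k+1.$$
The fractional part of $(1-q)W(h)+U$ is uniform, so this has probability at most $q$.

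Outside these two bad events, the loop is safe and ends at a stage $k$ with
$$h_k\le h<\bar h_k+1.\tag{2}$$
The conclusions of Lemma 1 then hold with conditional probability at least $1-\delta'$. The total failure probability is at most $q+2\delta'=\delta$.

**Rounds.** Run Leap on $\nu_u$ and work on the good event just described. Constants below do not depend on $u$ or $U$. We have $h=u+O(1)$, so (2) gives $k\le(1-q)W(u)+O(1)$.

The ratio $\max_iR_i/\min_iR_i$ does not depend on $u$. By (2), Climb thus starts with $r_{i,1}=O(1/\varepsilon_k)$. Hence $w_{i,\ell}=O(2^{-\ell})$, and Climb stops in $O(1)$ rounds. The total is at most $\lambda\Lambda(u)$ for large $u$.

**Samples.** Since $s$ is nondecreasing, every stage $k'\le k$ satisfies
$$\bar h_{k'}-h_{k'}\le\alpha s(\bar h_{k'})/2\le\alpha s(\bar h_k)/2.$$
Together with (2) and $s(v)=o(v)$, this gives $\bar h_k=(1+o(1))u$. As $s(v)/v$ is nonincreasing, $s(\bar h_k)\le(1+o(1))s(u)$.

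Each of the $O(u)$ rounds therefore contains at most $O(\ln u)\,2^{(\alpha+o(1))s(u)}$ pulls. Since $\ln u=o(s(u))$, the total is at most $2^{s(u)}$ for large $u$. ∎

*Proof of Corollary 1.* Take $s(u)=\max\{1,c\sqrt u\}$, so that $\Lambda(u)\sim4\sqrt u/c$. A geometric algorithm using at most $2^{s(u)}$ samples uses at most $K(u)=(s(u)-\log_2c_0)/2$ rounds. Since $K(u)/\Lambda(u)\to c^2/8$, Theorem 2 gives both lower bounds.

Conversely, suppose $c^2/8>\lambda>1-\delta$. Take the algorithm of Theorem 4 and add to round $\ell$ a further $4^\ell$ pulls at a starting dose, ignoring their outcomes. The result is geometric. The added pulls number at most $2^{(8\lambda/c+o(1))\sqrt u}=o(2^{c\sqrt u})$. So every constant larger than $c$ is achievable. ∎

## B Lower Bound Proofs

### B.1 Change of Measure and Covering

Reveal outcomes one at a time, and let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ outcomes. At a boundary between rounds, including $t=0$, the decision to stop and the next announced list are $\mathcal F_t$-measurable.

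**Lemma 2.** *Let $P,P'$ be the laws of a run under two choices of mean responses. Let $\sigma D_t$ be the Euclidean distance between their mean vectors at pull $t$, with $D_t=0$ after stopping. Let $\tau$ be a stopping time and $A\in\mathcal F_\tau$. If $\tau<\infty$ and $\sum_{t\le\tau}D_t^2\le I$ on $A$, then*
$$P(A)\le\sqrt{e^IP'(A)},\qquad|P(A)-P'(A)|\le\sqrt{e^I-1}.$$

*Proof.* Let $\tau'$ be the first $t$ with $\sum_{r\le t+1}D_r^2>I$. It is a stopping time because $D_{t+1}$ is $\mathcal F_t$-measurable, and $\tau\le\tau'$ on $A$.

Let $Z_t=dP/dP'$ on $\mathcal F_t$. By the Gaussian moment generating function, $Z_t^2\exp(-\sum_{r\le t}D_r^2)$ is a $P'$-martingale. So under $P'$, the variable $Z_{\tau'\wedge n}$ has mean $1$ and second moment at most $e^I$.

The event $A_n=A\cap\{\tau\le n\}$ lies in $\mathcal F_{\tau'\wedge n}$. Apply Cauchy–Schwarz to $\mathbb E'[Z_{\tau'\wedge n}\mathbf 1_{A_n}]$ and to $\mathbb E'[(Z_{\tau'\wedge n}-1)\mathbf 1_{A_n}]$, and let $n\to\infty$. ∎

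Some alternatives below may have tied best arms. On these, too, a $\delta$-valid algorithm makes an unsafe pull or returns a suboptimal arm with probability at most $\delta$. To see this, break the tie by adding $\epsilon a$ to one efficacy curve. As $\epsilon\to0$, the law on each $\mathcal F_n$ converges in total variation by Scheffé's lemma.

Now consider the pulls of one arm, or of all arms together. Let $n_k$ be their number in round $k$. Let $A_k$ be the largest dose, and $V_k$ the sum of squared doses, in rounds $1,\dots,k$. Given $\beta>0$, say that round $k$ *covers* $b$ if
$$A_k\le b\qquad\text{and}\qquad V_{k-1}\le\beta b^2<V_k.$$

**Lemma 3.** *The points covered by round $k$ lie in an interval whose endpoints have ratio $\sqrt{1+n_k/\beta}$.*

*Proof.* Let $m=\max\{A_k,\sqrt{V_{k-1}/\beta}\}$. A covered point satisfies $b\ge m$ and $\beta b^2<V_{k-1}+n_kA_k^2\le m^2(\beta+n_k)$. ∎

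### B.2 Proof of Theorem 1

Put $I=\frac13\ln(1/\delta)$ and $\beta=\sigma^2I/(2\gamma^2)$, so that $\sqrt{e^I\delta}=\delta^{1/3}$. Let $G$ be the event that the run is successful within $K$ rounds and $N$ samples.

Fix an arm $i$, assuming $R_i>1+\omega_i$ if $i=i^*$. Define $A_k,V_k$ from its pulls, and fix $b$ in the nonempty interval $(a_{0,i},x_i/\omega_i)$.

**Escalating too early.** Let $F_1$ be the event that some round gives arm $i$ a dose above $b$, and that the first such round $k$ has $V_{k-1}\le\beta b^2$. If $b\ge x_i$, then $P(F_1)\le\delta$.

Otherwise, replace $\mu_i$ by $\gamma/b$. The starting dose remains safe, and $F_1$ now entails an unsafe pull. On pulls of arm $i$ we have $D_t\le\gamma a_t/(\sigma b)$. Lemma 2, applied when round $k$ is announced, gives $P(F_1)\le\delta^{1/3}$.

**Stopping too early.** Let $F_2$ be the event that the run returns $i^*$ with final sum of squares at most $\beta b^2$. Since $\mu_i\omega_i<\gamma/b$, we can take $\alpha<\gamma/b$ slightly above $\mu_i\omega_i$. Replace $(\theta_i,\mu_i)$ by $(\theta_i+\alpha,\mu_i-\alpha)$ if $i\ne i^*$, and by $(\theta_i-\alpha,\mu_i+\alpha)$ if $i=i^*$.

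By (1), the new $\pi_i$ is slightly below $\pi_{i^*}$ in the first case and slightly above $\pi_j$ in the second. So the parameters stay positive and $i^*$ is no longer best. The starting dose remains safe, in the second case because $R_i>1+\omega_i$. On $F_2$ we have $\sum_tD_t^2\le2\alpha^2\beta b^2/\sigma^2\le I$. Hence $P(F_2)\le\delta^{1/3}$.

**Counting.** The event $G\setminus(F_1\cup F_2)$ has probability at least $\kappa$. On it, the first round with $V_k>\beta b^2$ exists and covers $b$.

Let $N_i$ count the pulls of arm $i$, and put $\bar N_i=\mathbb E[N_i\mathbf 1_G]$. Integrating against $db/b$, and then using Lemma 3 and concavity,
$$\kappa\ln Q_i\le\mathbb E\Big[\mathbf 1_G\sum_{k\le K}\tfrac12\ln\Big(1+\frac{n_k}\beta\Big)\Big]\le\frac K2\ln\Big(1+\frac{\bar N_i}{K\beta}\Big).$$
Thus $\bar N_i\ge\kappa\beta K'(Q_i^{2/K'}-1)$, where $K'=K/\kappa$.

On $G\setminus F_2$ all doses of arm $i$ are at most $x_i$, so $N_ix_i^2>\beta b^2$. Letting $b\uparrow x_i/\omega_i$ gives $\bar N_i\ge\kappa\beta\omega_i^{-2}$. So $\bar N_i$ is at least $\kappa\beta/2$ times the $i$th summand of $H_{K'}$.

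In the excluded case $R_{i^*}\le1+\omega_{i^*}$, we have $Q_{i^*}\le1+1/\omega_{i^*}=1/\omega_j\le Q_j$ and $\omega_{i^*}\ge\omega_j$. The summand of $i^*$ is then at most that of $j$. In all cases,
$$N\ge\sum_i\bar N_i\ge\kappa\beta H_{K'}/4.$$
Since $\kappa\ge1/2$, the theorem follows. ∎

### B.3 Proof of Theorem 2

Measure the doses of arm $i$ in units of $a_{0,i}$, and define $n_k,A_k,V_k$ from all arms together. In these units, take two instances $\nu^1,\nu^2$ with all $\mu_i=\gamma$ and $\theta_i\le\gamma$, whose best arms are $1$ and $2$ respectively.

On $\nu^1_u$ and $\nu^2_u$, a dose $a$ is safe exactly when $a\le2^u$, and its mean vector has norm at most $\sqrt2\gamma a2^{-u}$. Let $P_0$ be the law of the run when all means are zero. Fix a small $I>0$, and put $\beta=\sigma^2I/(2\gamma^2)$ and $\zeta=\sqrt{e^I-1}$.

Let $\tau_u$ be the first boundary at which the algorithm either stops or announces a round $k$ with $V_k>\beta4^u$. It is finite because all doses are at least $1$. Define two disjoint events in $\mathcal F_{\tau_u}$:

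- $S_u$: the algorithm stops at $\tau_u$.
- $C_u$: it announces a round $k$ at $\tau_u$, with $A_k\le2^u$, $k\le K(u)$ and $n_1+\dots+n_k\le2^{s(u)}$.

A successful run on $\nu^i_u$ that respects both budgets either lies in $C_u$, or lies in $S_u$ and returns $i$. Up to $\tau_u$ we have $\sum_tD_t^2\le I$ against $P_0$. Apply Lemma 2 for $i=1,2$ and average. For all large $u$,
$$P_0(C_u)+\tfrac12P_0(S_u)\ge1-\delta-\zeta.\tag{3}$$
As $u\to\infty$, the events $S_u$ increase to the event $S$ that the run stops. Put $\chi=P_0(S)$.

**Part (a).** Fix a large $u_0$. For $L>u_0$, let
$$Y_L=\int_{u_0}^L\mathbf 1_{C_u}\frac{2\,du}{s(u)}.$$
On $C_u$, the round announced at $\tau_u$ covers $2^u$. By Lemma 3, the values of $u$ assigned in this way to round $k$ lie in an interval of length at most $\frac12(\log_2n_k+c_1)$, where $c_1=\log_2(1+1/\beta)$. Each of them satisfies $s(u)\ge\max\{\log_2n_k,s(u_0)\}$.

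So each round contributes at most $1+c_1/s(u_0)$ to $Y_L$, and only rounds $k\le K(L)$ contribute. On $S$ there are finitely many rounds, so $Y_L/\Lambda(L)\to0$ there. Moreover $Y_L/\Lambda(L)\le1$ always.

Let $\lambda=\liminf K(L)/\Lambda(L)$, which we may assume finite. Integrate (3) against $2\,du/s(u)$, divide by $\Lambda(L)$, and use bounded convergence on $S$. This gives
$$1-\delta-\zeta\le(1-\chi)\Big(1+\frac{c_1}{s(u_0)}\Big)\lambda+\frac\chi2.$$
Letting $u_0\to\infty$ and then $I\to0$ yields $1-\delta\le(1-\chi)\lambda+\chi/2$. Since $1-\delta>1/2$, we conclude that $\lambda\ge1-\delta$.

**Part (b).** Caution gives $V_1\le C^2n_1$ and $V_k\le V_{k-1}(1+C^2n_k)$ for $k\ge2$. Hence the set of *all* $u\ge0$ with $V_{k-1}\le\beta4^u<V_k$ has length at most $\frac12(\log_2n_k+c_2)$, where $c_2$ depends only on $C$ and $\beta$.

Let $\phi(u)=2/s(u)$ on $C_u$, and $\phi(u)=2/s(L)$ otherwise. On $C_L$, every $u\in[u_0,L]$ belongs to such a set for a round $k\le K(L)$ with $\log_2n_k\le s(L)$. In both cases $\phi(u)\le2/\max\{\log_2n_k,s(u_0)\}$. Therefore
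$$\int_{u_0}^L\phi(u)\,du\le\Big(1+\frac{c_2}{s(u_0)}\Big)K(L)\qquad\text{on }C_L.\tag{4}$$

For $u\le L$, both $C_u$ and $C_L$ are disjoint from $S_u$. So (3) gives
$$P_0(C_L\setminus C_u)\le\delta+\zeta-\tfrac12P_0(S_u),\qquad P_0(C_L)\ge1-\delta-\zeta-\tfrac12\chi.$$
The first inequality forces $\chi/2\le\delta+\zeta$. Take $I$ small enough that $\delta+\zeta<1/2$. Then, uniformly over $u_0\le u\le L$,
$$P_0(C_u^c\mid C_L)\le\rho:=\frac{\delta+\zeta}{1-\delta-\zeta}+o(1)\qquad(u_0\to\infty).$$

Conditioning on $C_L$ in (4),
$$\Big(1+\frac{c_2}{s(u_0)}\Big)K(L)\ge(1-\rho)\big(\Lambda(L)-\Lambda(u_0)\big)+\rho\,\frac{2(L-u_0)}{s(L)}.$$
For the square-root budget, $2L/s(L)\sim\Lambda(L)/2$. Divide by $\Lambda(L)$, and let $L\to\infty$, $u_0\to\infty$ and $I\to0$ in that order. We obtain $\lambda\ge1-\frac{\delta}{2(1-\delta)}$. ∎

## C Polynomial Response Proofs

### C.1 Proof of Theorem 5(a)

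**The perturbation.** Let
$$\psi(a)=T_p(2a-1)-T_p(-1)+2p^2a.$$
We have $|T_p'|\le p^2$ on $[-1,1]$ and $T_p'>0$ on $[1,\infty)$. So $\psi$ vanishes at $0$, is strictly increasing on $[0,\infty)$, and satisfies $\psi(a)\le4p^2a$ on $[0,1]$. Also $\psi(e^\eta)\ge E_\eta$.

For $b>0$ put $\psi_b(a)=\psi(e^\eta a/b)/\psi(e^\eta)$. Then $\psi_b(b)=1$, and for every $a>0$,
$$\int_{e^\eta a}^\infty\psi_b(a)^2\frac{db}b\le\frac{16p^4}{E_\eta^2}\int_{e^\eta a}^\infty\frac{e^{2\eta}a^2}{b^3}\,db=\frac{8p^4}{E_\eta^2}.\tag{5}$$

**Four cases.** Let arm $i$ attain $R$, and fix $b\in(a_{0,i},\bar x_i)$. Put $I=\ln(1+\delta^2/4)$, so that $I\ge\delta^2/5$ and $\sqrt{e^I-1}=\delta/2$.

Let $\tau_b$ be the first boundary at which the algorithm stops or announces a dose above $e^{-\eta}b$ on arm $i$. Let $X_b$ be the sum of $\psi_b(a_t)^2$ over pulls of arm $i$ up to $\tau_b$. Let $G$ be the event of success within $K$ rounds and $N$ samples. On $G$, one of the following holds.

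1. $B^2X_b>I\sigma^2$.
2. Case 1 fails, and the announced round gives arm $i$ a dose above $b$.
3. Case 1 fails, and the algorithm stops at $\tau_b$ and returns $i^*$.
4. The largest dose of arm $i$ in the announced round lies in $(e^{-\eta}b,b]$.

For case 2, replace $g_i$ by $g_i+(\gamma-g_i(b))\psi_b$. This is an admissible curve whose safety boundary is $b$. If $i=i^*$, the same alternative handles case 3, because $f_{i^*}(b)<v_j$. If $i\ne i^*$, case 3 is handled by replacing $f_i$ with $f_i+\Delta_i\psi_b$, which makes arm $i$ best because $x_i>b$.

Each of these two cases has probability at most $\delta$ under its alternative. By Lemma 2, each has probability at most $3\delta/2$ under the true instance. So with probability at least $1-4\delta$, $G$ holds together with case 1 or case 4.

**Counting.** Fix a run in $G$, and measure sets of $b$ by $db/b$. Case 4 holds on a set of measure at most $K\eta$. Every pull counted in $X_b$ has $b\ge e^\eta a_t$, so (5) gives $\int X_b\,db/b\le8p^4N/E_\eta^2$. By Markov's inequality, case 1 holds on a set of measure at most $8p^4B^2N/(I\sigma^2E_\eta^2)$. Integrating the probability bound over $b\in(a_{0,i},\bar x_i)$ proves the claim. ∎

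### C.2 Proof of Theorem 5(b)

Let $L_0,\dots,L_p$ be the Lagrange basis at the points $\cos(k\pi/p)$. For $x\ge1$ we have $(-1)^kL_k(x)\ge0$, so
$$\sum_k|L_k(x)|=\sum_k(-1)^kL_k(x)=T_p(x).$$
By a union bound, with probability at least $1-\delta$ every empirical mean in every round $\ell$ errs by at most $\zeta_\ell/E_\eta$. Then $\hat f$ and $\hat g$ err by at most $\zeta_\ell$ on $[a,e^\eta a]$. On this event all pulls are safe and $\mathrm{lo}_i\le v_i\le\mathrm{hi}_i$, so $i^*$ is never dropped.

Suppose $\zeta$ is adequate. Each update satisfies $a^+\ge\min\{e^\eta a,x_i^-\}$. At the start of round $K$, every active $i\ne i^*$ therefore has its dose $a$ in $[x_i^-,x_i]$. Hence $x_i^+\in[a,e^\eta a]$, and this point meets the condition in step 3. It follows that $\mathrm{hi}_i\le f_i(x_i^+)+2\zeta$. In the same round,
$$\mathrm{lo}_{i^*}\ge f_{i^*}\big(\min\{x_{i^*}^-,e^\eta\bar x_{i^*}\}\big)-2\zeta.$$
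By adequacy, all suboptimal arms are dropped. Summing the round sizes gives $N$.

On an arbitrary instance, the same argument applies from the first round in which $\zeta_\ell$ is adequate. So the algorithm is $\delta$-valid. ∎

### C.3 Proof of Corollary 2

We have $T_p(\cosh t)=\cosh(pt)$, and $\operatorname{arcosh}(2e^\eta-1)\sim2\sqrt\eta$ as $\eta\to0$. Fix $\epsilon\in(0,1)$ and put
$$\eta_\pm=\frac{(1\pm\epsilon)^2\ln^2N}{16p^2}.$$
Then $\eta_\pm\to0$ and $E_{\eta_\pm}^2=N^{1\pm\epsilon+o(1)}$. Since $p=N^{o(1)}$, Theorem 5(a) with $\eta_+$ gives $K\eta_+\ge(1-4\delta)\ln R-o(1)$.

For the upper bound, let $m$ be the largest degree in the fixed instance. Near any given point, a nonconstant polynomial of degree at most $m$ changes by $\Omega(|t|^m)$ over a displacement $t$. Hence
$$|x_i^\pm-x_i|=O(\zeta^{1/m}),\qquad f_{i^*}(e^\eta\bar x_{i^*})-v_j=\Omega(\eta^m).$$
So for small $\eta$, every $\zeta\le\eta^{m^2+1}$ is adequate.

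Take $\eta=\eta_-$ and $\zeta=\exp(-\sqrt{\ln p\,\ln N})$. This $\zeta$ is eventually adequate, because it is smaller than every fixed power of $1/p$ while $\eta_-\ge p^{-2}$. Also $1/\zeta=N^{o(1)}$. By Theorem 5(b), Extrapolate uses $(1+o(1))\ln R/\eta_-$ rounds and $N^{1-\epsilon+o(1)}$ samples. Letting $\epsilon\to0$ gives both bounds on $K$.

A geometric algorithm with at most $N=\exp(\epsilon p^{2/3})$ samples has $O(\epsilon p^{2/3})$ rounds. The lower bound requires $\Omega(\epsilon^{-2}p^{2/3})$ rounds, which is a contradiction for small $\epsilon$. Finally, $\eta=p^{-2}$ gives $E_\eta=O(1)$. With $\zeta=\eta^{m^2+1}$, Theorem 5(b) then yields $O(p^2)$ rounds and $p^{O(1)}$ samples. ∎
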